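\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\rr{\mathbb{R}}
\def\Lin{\operatorname{Lin}}
\def\co{\operatorname{co}}
\def\K{\mathcal{K}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}

\title{\bf Quasi Differential Quotients: Short Proofs of the\\ Open Mapping and Lie Bracket Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two principal results in Angrisani and Rampazzo's paper on Quasi Differential Quotients ($QDQ$s). The Open Mapping Theorem follows from one application of Brouwer's theorem on a polytope, with no separate treatment of the center of the ball, and set-separation is a corollary. The fact that the set-valued Lie bracket of two Lipschitz vector fields is a $QDQ$ of the commutator of their flows follows by integrating the fields around a parallelogram. The fields are never mollified, and the flows are never differentiated with respect to the initial point.
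\end{abstract}

\section{Introduction}

In Carath\'eodory's approach to differentiability, the increment of a function is written as a variable linear map applied to the increment of the argument. Sussmann \cite{Suss} carried this idea over to set-valued maps with his Approximate Generalized Differential Quotients ($AGDQ$s). Palladino and Rampazzo \cite{PR}, studying infimum gaps, singled out the subclass of \emph{Quasi Differential Quotients} ($QDQ$s). The account of $QDQ$s by Angrisani and Rampazzo \cite{AR} has two principal results, and we reprove both under their original hypotheses.

The first is the \emph{Open Mapping Theorem} \cite[Thm.~3.1]{AR}, whose proof is found in \cite[Thm.~2.2]{PR}. That proof has two separate parts. A punctured ball is covered by quoting Sussmann's directional open mapping theorem, which rests on the fixed point theory of Cellina continuously approximable maps \cite{Suss}. The center is then reached by applying Kakutani's theorem to a set-valued map built from right inverses of the approximating linear maps. Here one argument reaches every point of the ball. It uses a finite subcover and Brouwer's theorem for an explicit map, and it inverts nothing.

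The second says that the \emph{set-valued Lie bracket} of Rampazzo and Sussmann \cite{RS1} is a $QDQ$ of the commutator of two Lipschitz flows \cite[Prop.~5.1]{AR}. The proof in \cite{AR} mollifies the fields and quotes an exact integral formula for commutators of smooth flows. It must then estimate the effect of mollification on both the flows and the bracket. The underlying asymptotic formula is due to Rampazzo and Sussmann \cite{RS1,RS2}, who also argue by regularization. Mollification remains the tool in later work on bracket variations \cite{AR2} and on commutator estimates for Lipschitz fields \cite[Lemma~2.3]{BT}. We quote neither formula. We observe instead that the commutator path with sides of duration $t$ stays within $O(t^2)$ of the boundary of a parallelogram, on which the fundamental theorem of calculus applies to the original fields.

The ingredients are classical, and only their use in these proofs is offered as new. Composing with a metric projection before applying Brouwer's theorem is the standard proof of the Hartman--Stampacchia theorem (see \cite{HS} and \cite[Ch.~I]{KS}). Passing to finitely many vectors of a cone is customary in open mapping arguments (see e.g.\ \cite{MR}). For smooth fields, computing brackets by Picard iteration and Green's formula is folklore. Translating the parallelogram into general position adapts the device that Clarke uses for segments \cite[Prop.~2.6.5]{Clarke}. Finally, the cut-off at scale $\delta^2$ in Section 4 is a simplified form of the one in \cite[Prop.~4.4]{AR}.

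Section 2 contains the definition of $QDQ$ and the textbook facts that are used. Section 3 proves the open mapping and set-separation theorems. Section 4 treats curves, and Section 5 treats Lie brackets. These last two sections are independent of Section 3.

\section{Definitions and basic facts}

\subsection{Quasi Differential Quotients}

We write $B_\delta$ for the closed Euclidean ball of radius $\delta$ about $0$, and $\rr^+:=[0,+\infty)$. Linear maps carry the operator norm. Cones contain $0$ and need not be closed. A \emph{modulus} is a non-decreasing function $\rho:\rr^+\to\rr^+$ with $\rho(\delta)\to0$ as $\delta\to0^+$.

\begin{definition}[\cite{PR,AR}]\label{qdq}
Let $F:\rr^n\rightsquigarrow\rr^m$ be a set-valued map and let $S\subseteq\rr^n$. A compact set $\Lambda\subset\Lin(\rr^n,\rr^m)$ is a \emph{$QDQ$ of $F$ at $(\bar x,\bar y)$ in the direction of $S$} if, for some modulus $\rho$ and all small $\delta>0$, there is a continuous pair $(L_\delta,h_\delta):(\bar x+B_\delta)\cap S\to\Lin(\rr^n,\rr^m)\times\rr^m$ satisfying, throughout its domain,
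\[
d(L_\delta(x),\Lambda)\le\rho(\delta),\qquad |h_\delta(x)|\le\delta\rho(\delta),\qquad
F_\delta(x):=\bar y+L_\delta(x)(x-\bar x)+h_\delta(x)\in F(x).
\]
Once $\rho$ is fixed, we call any such $F_\delta$ a \emph{$\delta$-selection} of $F$. On $C^1$ manifolds the definition is read in charts.
\end{definition}

\subsection{Basic facts}

Apart from elementary integration theory and the existence and continuity of Lipschitz flows, we use only the following.
\begin{enumerate}
\item \emph{[Brouwer]} A continuous map of a nonempty compact convex set $K\subset\rr^n$ into itself has a fixed point.
\item \emph{[Projection]} For such a set $K$, the nearest-point map $\pi_K:\rr^n\to K$ is continuous, and
\begin{equation}\label{proj}
\langle w-\pi_K(w),\,u-\pi_K(w)\rangle\le0\qquad\forall w\in\rr^n,\ u\in K.
\end{equation}
\item \emph{[Rademacher]} A Lipschitz map from an open subset of $\rr^n$ into $\rr^n$ is differentiable almost everywhere.
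\end{enumerate}

\section{Open mapping and set-separation}

\subsection{Open mapping}

\begin{theorem}[Open Mapping]\label{open}
Let $\Gamma\subseteq\rr^n$ be a convex cone, and let $\Lambda$ be a $QDQ$ of $F:\rr^n\rightsquigarrow\rr^m$ at $(\bar x,\bar y)$ in the direction of $\bar x+\Gamma$, with modulus $\rho$. Suppose that $L\Gamma=\rr^m$ for every $L\in\Lambda$. Then there are $\bar\delta,\beta>0$ such that, for $0<\delta\le\bar\delta$, every $\delta$-selection satisfies
\begin{equation}\label{cover}
\bar y+B_{\delta/\beta}\subseteq F_\delta\big(\bar x+(B_\delta\cap\Gamma)\big).
\end{equation}
In particular:\footnote{These are the conclusions of \cite[Thm.~3.1]{AR}, with $(i)$ already in non-punctured form. As in \cite{PR}, the cone is placed with its vertex at $\bar x$. The equation in $(ii)$ is printed in \cite{AR} without the summand $\bar y$ on the right, which corresponds to the normalization $\bar y=0$.}
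\begin{itemize}
\item[$(i)$] $\bar y+B_a\subseteq F\big(\bar x+(B_{a\beta}\cap\Gamma)\big)$ whenever $0<a\le\alpha:=\bar\delta/\beta$;
\item[$(ii)$] for $0<\delta\le\bar\delta$ and every pair $(L_\delta,h_\delta)$ as in Definition \ref{qdq}, some $x_\delta\in\bar x+(B_\delta\cap\Gamma)$ satisfies $\bar y=\bar y+L_\delta(x_\delta)(x_\delta-\bar x)+h_\delta(x_\delta)\in F(x_\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$ and $\bar y=0$. For each $L\in\Lambda$ and each unit vector $p\in\rr^m$, some $v\in\Gamma$ has $\langle p,Lv\rangle>3$. This condition is open in $(L,p)$, so by compactness finitely many vectors $v_1,\dots,v_N\in\Gamma$ serve for all pairs $(L,p)$. Put $\beta:=\max_i|v_i|$, and take $\bar\delta>0$ so small that $\rho(\bar\delta)\le1/\beta$ and $\delta$-selections exist for all $\delta\le\bar\delta$.

Fix $\delta\le\bar\delta$, a $\delta$-selection $F_\delta$, and $y\in B_a$, where $a:=\delta/\beta$. Let
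\[
K:=\co\{av_1,\dots,av_N\}\subseteq B_\delta\cap\Gamma .
\]
By Brouwer's theorem, the map
\[
K\ni x\longmapsto\pi_K\Big(x+L_\delta(x)^{T}\big(y-F_\delta(x)\big)\Big)
\]
has a fixed point $x$. Write $A:=L_\delta(x)$, $h:=h_\delta(x)$ and $r:=y-F_\delta(x)=y-Ax-h$. By \eqref{proj},
\[
\langle r,Au\rangle\le\langle r,Ax\rangle\qquad\forall u\in K.
\]
Suppose that $r\ne0$, and let $p:=r/|r|$. Since $|y|\le a$ and $|h|\le\delta\rho(\delta)\le a$, for every $i$ we get
\[
a\langle p,Av_i\rangle\le\langle p,Ax\rangle=\langle p,y-h\rangle-|r|<2a .
\]
Some $L\in\Lambda$ has $|L-A|\le1/\beta$, and then $\langle p,Lv_i\rangle<3$ for every $i$. This contradicts the choice of the $v_i$. Hence $F_\delta(x)=y$, which proves \eqref{cover}. Taking $\delta=a\beta$ gives $(i)$, and taking $y=0$ gives $(ii)$.
\end{proof}

\begin{remark}
The fixed point is sought in the polytope $K$, so $\Gamma$ need not be closed. No convexity of $\Lambda$ is used.
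\end{remark}

\subsection{Transversal cones}

Convex cones $\K_1,\K_2$ in a linear space $E$ are \emph{transversal} if $\K_1-\K_2=E$. They are \emph{strongly transversal} if, in addition, $\K_1\cap\K_2\neq\{0\}$. Two sets containing a point $z$ are \emph{locally separated at $z$} if $z$ is an isolated point of their intersection.

\begin{definition}[\cite{PR,AR}]\label{cone}
Let $\E$ be a subset of a $C^1$ manifold $\N$ and let $z\in\E$. A cone $\K\subseteq T_z\N$ is a \emph{$QDQ$ approximating cone} to $\E$ at $z$ if there are a convex cone $\Gamma\subseteq\rr^n$, a map $G:\rr^n\rightsquigarrow\N$ with $G(\Gamma)\subseteq\E$, and a $QDQ$ $\Lambda$ of $G$ at $(0,z)$ in the direction of $\Gamma$, such that $L\Gamma=\K$ for all $L\in\Lambda$. The cone is \emph{$z$-ignoring} if these data can be chosen with $z\notin G(\Gamma)$.
\end{definition}

Both parts of the set-separation theorem \cite[Thm.~3.9]{AR}, which comes from \cite{Suss,PR}, follow from \eqref{cover}.

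\begin{theorem}[Set-separation]
Let $\K_1,\K_2$ be $QDQ$ approximating cones to $\E_1,\E_2\subseteq\N$ at $z\in\E_1\cap\E_2$. Suppose that either
\begin{itemize}
\item[$(i)$] the cones are strongly transversal, or
\item[$(ii)$] the cones are transversal and one of them is $z$-ignoring.
\end{itemize}
Then $\E_1$ and $\E_2$ are not locally separated at $z$.
\end{theorem}

\begin{proof}
Work in a chart with $z=0\in\rr^m$. Let $(G^j,\Gamma_j,\Lambda_j)$, $j=1,2$, be data as in Definition \ref{cone}, with moduli $\rho_j$ and $\delta$-selections $G^j_\delta$. The values of $G^j_\delta$ lie in $\E_j$ and are $O(\delta)$. It therefore suffices to find, for all small $\delta$, a nonzero common value of $G^1_\delta$ and $G^2_\delta$.

In case $(ii)$, choose the data so that one of the sets $G^j(\Gamma_j)$ omits $0$. The linear maps $(x_1,x_2)\mapsto L_1x_1-L_2x_2$, with $L_j\in\Lambda_j$, form a $QDQ$ of $G^1(x_1)-G^2(x_2)$ at the origin in the direction of $\Gamma_1\times\Gamma_2$, with modulus $\rho_1+\rho_2$ and $\delta$-selections $G^1_\delta(x_1)-G^2_\delta(x_2)$. Each of these linear maps sends $\Gamma_1\times\Gamma_2$ onto $\K_1-\K_2=\rr^m$. By \eqref{cover}, $G^1_\delta$ and $G^2_\delta$ have a common value, which cannot be $0$.

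In case $(i)$, pick a unit vector $w\in\K_1\cap\K_2$ and define the linear map
\[
T(y_1,y_2,s):=\big(y_1-y_2,\ \langle w,y_1\rangle-s\big).
\]
The linear maps $T(L_1x_1,L_2x_2,s)$ form a $QDQ$ of $T(G^1(x_1),G^2(x_2),s)$ at the origin in the direction of $\Gamma_1\times\Gamma_2\times\rr^+$, with modulus $2\rho_1+\rho_2$ and $\delta$-selections $T(G^1_\delta(x_1),G^2_\delta(x_2),s)$. Each of them sends this cone onto $\rr^{m+1}$. Indeed, given $(v,c)$, write $v=k_1-k_2$ with $k_j\in\K_j$. After adding the same large multiple of $w$ to $k_1$ and $k_2$, we have $s:=\langle w,k_1\rangle-c\ge0$ and $T(k_1,k_2,s)=(v,c)$. By \eqref{cover}, the $\delta$-selection takes the value $(0,\delta/\beta)$. This gives a common value $y$ of $G^1_\delta$ and $G^2_\delta$ with $\langle w,y\rangle\ge\delta/\beta>0$.
\end{proof}

\section{An example: the case $n=1$}

For a curve defined on one side of the origin, it is enough to examine ordinary difference quotients. We identify $\Lin(\rr,\rr^m)$ with $\rr^m$.

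\begin{proposition}\label{curve}
Let $F:[0,\varepsilon_0]\to\rr^m$ be continuous, let $Q(\varepsilon):=(F(\varepsilon)-F(0))/\varepsilon$, and let $\Lambda\subset\rr^m$ be compact. If $d(Q(\varepsilon),\Lambda)\to0$ as $\varepsilon\to0^+$, then $\Lambda$ is a $QDQ$ of $F$ at $(0,F(0))$ in the direction of $\rr^+$.
\end{proposition}

\begin{proof}
The hypotheses give a bound $|Q|\le M$ on $(0,\varepsilon_0]$. For $0<\delta<\min\{1,\varepsilon_0\}$ and $\varepsilon\in[0,\delta]$, put
\[
L_\delta(\varepsilon):=Q(\max\{\varepsilon,\delta^2\}),\qquad h_\delta(\varepsilon):=F(\varepsilon)-F(0)-\varepsilon L_\delta(\varepsilon).
\]
Both maps are continuous. Moreover $h_\delta=0$ on $[\delta^2,\delta]$ and $|h_\delta|\le2M\delta^2$ on $[0,\delta^2]$. So Definition \ref{qdq} holds with $\rho(\delta):=2M\delta+\sup\{d(Q(\varepsilon),\Lambda):0<\varepsilon\le\min\{\delta,\varepsilon_0\}\}$ and $\rho(0):=0$.
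\end{proof}

\section{Lie brackets of Lipschitz vector fields}

Let $f,g$ be Lipschitz vector fields on a neighborhood of $q\in\rr^n$, which we shrink to an open ball. Let $D$ be the set of points of this ball at which both fields are differentiable. It has full measure, and $[f,g]:=Dg\cdot f-Df\cdot g$ is bounded on it. Hence the set-valued bracket of \cite{RS1},
\[
[f,g]_{set}(q):=\overline{\co}\Big\{\lim_{k\to\infty}[f,g](q_k):\ q_k\in D,\ q_k\to q,\ \text{the limit exists}\Big\},
\]
is nonempty, compact and convex. Write $\Phi^X_t$ for the flow of a field $X$ and, for small $t\ge0$, set
\[
\Psi_t(q):=\Phi^{-g}_t\circ\Phi^{-f}_t\circ\Phi^{g}_t\circ\Phi^{f}_t(q).
\]

\begin{theorem}\label{lie}
The set $\Lambda:=[f,g]_{set}(q)$ is a $QDQ$ of $F:\varepsilon\mapsto\Psi_{\sqrt\varepsilon}(q)$ at $(0,q)$ in the direction of $\rr^+$.
\end{theorem}

\begin{proof}
Let $t>0$ be small. The constants in $O(\cdot)$ depend only on the bounds and Lipschitz constants of $f$ and $g$.

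\smallskip
\emph{Step 1: the parallelogram.} For each $(r,s)\in[0,t]^2$, the point $x+rf(q)+sg(q)$ lies in $D$ for almost every $x\in q+B_{t^2}$. By Fubini's theorem we can therefore fix $x\in q+B_{t^2}$ such that
\[
P(r,s):=x+rf(q)+sg(q)\in D\qquad\text{for a.e. }(r,s)\in[0,t]^2 .
\]
This does not require $f(q)$ and $g(q)$ to be linearly independent. Note that $|P-q|=O(t)$.

\smallskip
\emph{Step 2: integration around it.} Let $X_\tau$ equal $f,g,-f,-g$ for $\tau$ in the four successive quarters of $[0,4t]$. Define two paths on this interval by
\[
y'(\tau)=X_\tau(y(\tau)),\quad y(0)=q,\qquad\qquad \gamma'(\tau)=X_\tau(q),\quad\gamma(0)=x .
\]
Then $y(4t)=\Psi_t(q)$, while $\gamma$ is the image under $P$ of the counterclockwise boundary of $[0,t]^2$. From $|y-q|=O(t)$ we get $|y'-\gamma'|=O(t)$, and hence $|y-\gamma|=O(t^2)$. Therefore
\begin{align*}
\Psi_t(q)-q&=\int_0^{4t}X_\tau(y(\tau))\,d\tau=\int_0^{4t}X_\tau(\gamma(\tau))\,d\tau+O(t^3)\\
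&=\int_0^t\big(g(P(t,s))-g(P(0,s))\big)\,ds-\int_0^t\big(f(P(r,t))-f(P(r,0))\big)\,dr+O(t^3)\\
&=\int_0^t\!\!\int_0^t\big(Dg(P)\,f(q)-Df(P)\,g(q)\big)\,dr\,ds+O(t^3)\\
&=\int_0^t\!\!\int_0^t[f,g](P)\,dr\,ds+O(t^3).
\end{align*}
The third line is the fundamental theorem of calculus for the Lipschitz functions $g(P(\cdot,s))$ and $f(P(r,\cdot))$; the chain rule is valid for a.e.\ $(r,s)$ by Step 1. The last line holds because $Df$ and $Dg$ are bounded, while $f(P)-f(q)$ and $g(P)-g(q)$ are $O(t)$.

\smallskip
\emph{Step 3: conclusion.} The function $d(\cdot,\Lambda)$ is convex and $1$-Lipschitz, so Jensen's inequality gives
\[
d\Big(\frac{\Psi_t(q)-q}{t^2},\Lambda\Big)\le\frac1{t^2}\int_0^t\!\!\int_0^t d\big([f,g](P),\Lambda\big)\,dr\,ds+O(t).
\]
Since $[f,g]$ is bounded and all its cluster values at $q$ belong to $\Lambda$, we have $d([f,g](z),\Lambda)\to0$ as $z\to q$ in $D$. As $|P-q|=O(t)$, the right-hand side tends to $0$ with $t$. The curve $F$ is continuous, so Proposition \ref{curve}, with $\varepsilon=t^2$, completes the proof.
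\end{proof}

\begin{remark}
The proof in \cite{AR} uses a $\delta$-independent map $L(\varepsilon)$, defined for $\varepsilon>0$. To obtain continuity at $\varepsilon=0$ as well, some dependence on $\delta$, such as the cut-off in Proposition \ref{curve}, is unavoidable. Indeed, a continuous $\delta$-independent pair would give $F$ a right derivative at $0$. Now take $q=0\in\rr^2$, $f=(1,0)$ and $g=(0,x_1\sin\log|x_1|)$, with $g=0$ where $x_1=0$. These fields are Lipschitz, yet $F(\varepsilon)=(0,\varepsilon\sin\log\sqrt\varepsilon)$ has no such derivative.
\end{remark}

\end{document}
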